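# Two Networks or No Finite Number: Rigidity of Time-Separable Diffusion Scores

Claude

*Autonomous unpublished manuscript*

## Abstract

At small diffusion time, the score of manifold data splits into a singular projection term and a bounded term. Wang (2025) learns the two with separate networks. We ask for which data these networks can do without a time input, and whether more networks would help. We answer this for every compactly supported distribution, with no manifold or smoothness hypothesis.

Suppose that $N$ time-independent vector fields, combined with arbitrary time-dependent weights, match the score near the support with error $\mathcal O(t^q)$, where $q=2^{N-1}+3N$. Then two fields match it with exponentially small error. The support must consist of finitely many points and closed analytic manifolds, each of even dimension and simply connected, and each manifold determines its density. The score then has a closed form at every noise level, which is a converse to the Duistermaat–Heckman formula.

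**Keywords:** diffusion model, score decomposition, separation of variables, exact stationary phase, taut submanifold

## 1 Introduction

For data on a manifold, the score at noise variance $t$ is dominated by $(\Pi(x)-x)/t$, where $\Pi$ is the nearest-point projection. Wang (2025) divides the remainder into a tangent part, a normal part and a part that diminishes with time. He then trains an orthogonal network for the singular term and a parallel network for the remainder.

The target of the orthogonal network is a fixed vector field times a scalar function of time. The target of the parallel network also contains the diminishing part, and can therefore change shape with $t$. This suggests a question:

*For which data is the diminishing part absent? When it is present, can finitely many further time-independent networks absorb it?*

**Main contributions.**

1. We prove a gap theorem. On a smooth closed manifold, $N$ fields always achieve error $\mathcal O(t^{N-1})$. For any compactly supported distribution, if they achieve error $\mathcal O(t^{2^{N-1}+3N})$, then two fields achieve $\mathcal O(e^{-c/t})$. The threshold depends on neither the distribution nor the dimension. The manifold hypothesis and analyticity come out as conclusions.

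2. We show that this small-time property, assumed only near the data, implies a finite formula for the noisy density at all times and at almost every point of space.

3. We characterize the distributions in question by their curvature, and derive topological obstructions. In particular, no closed manifold with the isometric charts assumed by Wang (2025) qualifies.

**Related works.** Existing small-noise analyses assume a geometric structure and compute initial terms of the score. Lu et al. (2023) study the singular term. Li et al. (2025) and Chen et al. (2026) obtain the next term, which corresponds to the amplitude $F$ below. Brosse and Dalalyan (2026) allow boundaries and corners. Rawal (2026) computes the order-$t$ correction of a projected target and finds that its extrinsic part cancels on $S^2$. We argue in the opposite direction, from the form of the score to the data.

The closest mathematical work concerns exact stationary phase. Harish-Chandra (1957) proved formula (3.2) for adjoint orbits, and Duistermaat and Heckman (1982) extended it to Hamiltonian torus actions. Kirwan (1987) showed that exactness forces even Morse indices, and we reuse that observation. We assume no group action, and we derive exactness. Finite expansions for height functions on boundaries of domains are studied by Agranovsky (2017) and Koldobsky et al. (2017). Friedlander (1947) connected undistorted waves in $\mathbb R^3$ with Dupin cyclides. Finite-dimensional spaces adapted to quadratic evolution equations are the subject of Galaktionov and Svirshchevskii (2007). We use such a space to prove regularity.

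**Outline.** Section 2 fixes the setting and Section 3 states the theorem. Section 4 treats the training loss, Section 5 gives examples, and Section 6 lists what remains open. The appendices contain the proofs.

**Notations.** Asymptotics refer to $t\downarrow0$. We write $\mathcal O(t^\infty)$ for a quantity that is $\mathcal O(t^q)$ for every $q$. A closed manifold is compact, connected, embedded and without boundary. The unit ball of $\mathbb R^d$ has volume $\omega_d$.

## 2 Set-up and assumptions

### 2.1 Forward process and separable scores

Our only standing assumption is that $\mu$ is a Borel probability measure on $\mathbb R^D$ with compact support $K$. We use the accumulated noise variance as the clock, so that any drift-free forward process has marginals $X_t\sim p_t$, where

$$p_t(x)=(2\pi t)^{-D/2}\int e^{-\ell_x(y)/t}\,d\mu(y),\qquad \ell_x(y)=\tfrac12|x-y|^2 .$$

Put $\mathbf s_t=\nabla\log p_t$, $\delta(x)=\operatorname{dist}(x,K)$ and $S=\delta^2/2$.

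**Definition 2.1.** The score is *$(N,q)$-separable* if there are an open set $U\supset K$, bounded continuous vector fields $v_1,\dots,v_N$ on $U$, and arbitrary real functions $c_1,\dots,c_N$ such that

$$\sup_{x\in U}\Big|\mathbf s_t(x)-\sum_{k=1}^Nc_k(t)v_k(x)\Big|=\mathcal O(t^q).$$

### 2.2 Data manifold and distribution

Call $\mu$ *regular* if $K$ is a finite disjoint union of smooth closed manifolds, and on each of them $\mu=\rho\,dV$ with $\rho$ smooth and positive. Points are allowed as components. Call $\mu$ *analytic* if, in addition, the manifolds and densities are real analytic.

For regular $\mu$, fix a finite $\tau>0$ below the reach of $K$. Let $\mathcal M$ be a component, $d$ its dimension and $\mathcal N$ its normal bundle. For $(y,n)\in\mathcal N$, let $A_n$ be the shape operator. The Hessian of $\ell_{y+n}$ on $\mathcal M$ at $y$ is $I-A_n$. Define

$$J(y,n)=\det(I-A_n),\qquad F(y,n)=\rho(y)\,|J(y,n)|^{-1/2}.$$

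The map $(y,n)\mapsto y+n$ identifies $\{|n|<\tau\}$ with a tube $T$ around $\mathcal M$, on which $\nabla S=x-\Pi(x)$. The map is a local diffeomorphism wherever $J\ne0$, so the Euclidean operators $\nabla$ and $\Delta$ make sense there. Explicitly,

$$\nabla=(I-A_n)^{-1}\nabla_h+\nabla_n. \tag{2.1}$$

Here $\nabla_n$ differentiates in the fibre, and $\nabla_h$ differentiates in $y$ while $n$ is transported by the normal connection. We write $\mathcal E=\langle n,\nabla_n\rangle$.

A point $x$ is *non-focal* if $\ell_x$ is a Morse function on $K$. By Sard's theorem, almost every point is non-focal.

## 3 Score rigidity

**Theorem 3.1 (Rigidity of separable scores).** *For a compactly supported probability measure $\mu$ on $\mathbb R^D$, the following are equivalent.*

**(a)** *For some $N\ge1$, the score is $(N,\,2^{N-1}+3N)$-separable.*

**(b)** *$\mu$ is regular and, for some $c>0$, uniformly on a neighborhood of $K$,*

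$$\mathbf s_t(x)=\frac{\Pi(x)-x}{t}+\nabla\log F(x)+\mathcal O(e^{-c/t}). \tag{3.1}$$

**(c)** *$\mu$ is regular, and the following holds for every component $\mathcal M$ and every non-focal $x$. Each critical point $y$ of $\ell_x$ on $\mathcal M$ has even index $\iota(y)$, and for all $t>0$,*

$$\int_{\mathcal M}e^{-\ell_x/t}\,d\mu=(2\pi t)^{d/2}\sum_{y\ \mathrm{critical}}(-1)^{\iota(y)/2}\,F(y,x-y)\,e^{-|x-y|^2/2t}. \tag{3.2}$$

**(d)** *$\mu$ is regular, and the following holds on a dense open subset of the normal bundle of each component with $d\geq 1$. The operator $A_n$ has distinct eigenvalues $\kappa_1,\dots,\kappa_{d/2}$ with two-dimensional eigenspaces $E_1,\dots,E_{d/2}$, and*

$$\nabla_h\log\frac{\rho}{\prod_{j\ne i}|\kappa_i-\kappa_j|}\ \perp\ E_i\qquad\text{for every }i. \tag{3.3}$$

**(e)** *$\mu$ is regular and $F$ is harmonic near $K$.*

*When these conditions hold, $\mu$ is analytic.*

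The proof is divided into four lemmas, which are proved in Appendix A. The first produces the manifold.

**Lemma 3.1.** *If the score is $(N,3N+1)$-separable, then $\mu$ is analytic.*

The second shows that networks beyond the first two cannot close the expansion in $t$.

**Lemma 3.2.** *If $\mu$ is analytic and the score is $(N,2^{N-1})$-separable, then (e) holds.*

The third passes from small times near the data to all times and all of space.

**Lemma 3.3.** *If $\mu$ is analytic and (e) holds, then (c) holds. Moreover, (c) implies (b) and the identity*

$$\mu(B(x,r))=\omega_d\,F(x)\,\big(r^2-\delta(x)^2\big)^{d/2},\qquad \delta(x)<r<\tau, \tag{3.4}$$

*where $d$ is the dimension of the component nearest to $x$.*

The fourth identifies the geometry.

**Lemma 3.4.** *If $\mu$ is analytic and satisfies (c) and (e), then (d) holds. Conversely, (d) implies (e).*

*Proof of Theorem 3.1.* By Lemmas 3.1 and 3.2, (a) implies analyticity and (e). Lemmas 3.3 and 3.4 then give (b), (c) and (d). In the other direction, (c) implies (b), which implies (a) with $N=2$. Finally, (d) implies (e), which implies (a) with $N=2$ by Lemma B.1(iii). $\square$

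For the round $S^2$, identity (3.4) is Archimedes' theorem on spherical caps. We therefore call the distributions of Theorem 3.1 *Archimedean*.

**Corollary 3.1 (Obstructions).** *Let $\mathcal M$ be a component of dimension $d\ge1$ of an Archimedean distribution.*

1. *The dimension $d$ is even and $\mathcal M$ is simply connected. Its odd Betti numbers vanish, and $b_0,b_2,\dots,b_d$ are all positive.*
2. *The sum in (3.2) has exactly $\chi(\mathcal M)$ terms.*
3. *The density is determined by $\mathcal M$ up to a constant factor.*
4. *If $d\le3$, then $\mathcal M$ is a round 2-sphere and $\rho$ is constant.*

*Proof.* By (c), $\mathcal M$ has a Morse function with only even indices. It therefore has the homotopy type of a complex with only even cells, one for each critical point. This proves item 2, and item 1 apart from positivity.

At a point $y$ farthest from a given $x$ we have $A_{x-y}\ge I$. Choose a nearby $(y,n)$ as in (d). As $r$ increases from zero, the index of $I-rA_n$ takes each value $0,2,\dots,d$. Perturbing $y+rn$ to a non-focal point shows that each even Betti number is positive.

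Equation (3.3) determines $\nabla\log\rho$ on a dense set, which gives item 3. If $d=2$, then (d) says that $\mathcal M$ is totally umbilic and $\rho$ is constant. $\square$

This excludes all curves, tori, closed flat manifolds, compact Lie groups of positive dimension, and spheres $S^d$ with $d\ge3$, whatever the embedding and the density. The theorem also excludes supports with boundaries, corners or fractal parts.

## 4 Consequences for twin networks

For Archimedean data, (3.1) shows that the time input of Wang's parallel network is unnecessary, up to an exponentially small error. For all other compactly supported data, no architecture of the form $\sum_kc_k(t)v_k(x)$ is accurate to all orders.

Training measures the error in $L^2(p_t)$, which sees mainly points within $\mathcal O(\sqrt t)$ of the data. A rough field might exploit this by reading the time from $\delta(x)$. The next result rules that out.

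**Proposition 4.1.** *A regular $\mu$ is Archimedean if and only if there are finitely many Borel fields $v_k$ and real functions $c_k$ such that*

$$\mathbb E\Big|\mathbf s_t(X_t)-\sum_{k=1}^Nc_k(t)v_k(X_t)\Big|^2=\mathcal O(t^\infty).$$

The proof is in Appendix A.5.

## 5 Examples

### 5.1 Adjoint orbits

Let $\mathcal M$ be an adjoint orbit of a compact connected Lie group, with an invariant inner product on its Lie algebra. The normal space at $y$ is the centralizer of $y$. Choose a Cartan subalgebra containing $y$ and $n$. Then $A_n$ acts as $-\alpha(n)/\alpha(y)$ on the real root plane of each positive root $\alpha$ with $\alpha(y)\ne0$.

For generic $n$ these numbers are distinct. Normal parallel transport is realized by the group, so $\nabla_h\kappa_j=0$. The uniform distribution therefore satisfies (d), and (3.2) is Harish-Chandra's formula.

For instance, take Hermitian matrices with a prescribed simple spectrum. The parallel term is $-\nabla\log\prod_{i<j}|\xi_i-\xi_j|$, where the $\xi_i$ are the eigenvalues of $x$.

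### 5.2 Non-uniform examples

*Inversions.* Suppose $0\notin\mathcal M$. The inversion $y\mapsto y/|y|^2$ preserves the normal connection and replaces $\kappa_j$ by $|y|^2\kappa_j+2\langle y,n\rangle$. By (3.3), if $\rho$ is Archimedean on $\mathcal M$, then a multiple of $|z|^{2-d}\rho(z/|z|^2)$ is Archimedean on the image.

*Tubes.* Let $\mathcal M$ be Archimedean of codimension three. Since $\Delta\delta=2/\delta+\partial_\delta\log J$, we have $\Delta(F/\delta)=(\Delta F)/\delta=0$. The Jacobian along normal rays is $J\delta^2$. Hence, up to a constant, $F/\delta$ is the amplitude of the hypersurface $\{\delta=\varepsilon\}$ with density $F$, and this hypersurface satisfies (e).

Start from a point in $\mathbb R^3$ and add two coordinates before each further step. This gives Archimedean hypersurfaces diffeomorphic to $(S^2)^k$ in $\mathbb R^{2k+1}$ for every $k$.

## 6 Discussion

Among compactly supported distributions, a score that separates to all orders does so with at most two terms, namely the two that the twin networks target. Three questions remain open.

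First, we do not determine the optimal threshold. By Lemma B.1, every regular distribution is $(N,N-1)$-separable, so the best threshold lies between $N-1$ and $2^{N-1}+3N$.

Second, (3.3) has at most one normalized solution on a given closed manifold. We do not know whether it has a solution whenever the principal curvatures are generically double.

Third, compactness cannot simply be dropped. A Gaussian with $k$ distinct covariance eigenvalues has a score that separates into exactly $k$ terms. We do not classify distributions with unbounded support.

## A Proofs in Sections 3 and 4

### A.1 Proof of Lemma 3.1

We may assume that $U$ is bounded. Say that a finite-dimensional space $\mathcal V$ of bounded continuous fields *has accuracy $q$* if the uniform distance from $\mathbf s_t$ to $\mathcal V$ is $\mathcal O(t^q)$.

**① The fields can be taken analytic.** Define the spaces of distributions

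$$\mathcal Q=\mathcal V+\operatorname{span}\{\nabla\langle v,v'\rangle:v,v'\in\mathcal V\},\qquad \mathcal V'=\{v\in\mathcal V:\Delta v\in\mathcal Q\}.$$

We claim that if $\mathcal V$ has accuracy $q\ge0$, then $\mathcal V'$ has accuracy $q-3$.

By Tweedie's formula, $x+t\mathbf s_t(x)$ is the posterior mean. Its derivatives in $1/t$ are, up to sign, joint cumulants of $y$ and $\ell_x(y)$. These are bounded because $K$ and $U$ are bounded. Hence $|\partial_t^j\mathbf s_t|\le C_jt^{-2j-1}$ on $U$.

A finite-difference formula of order $j$ with step $t^3$ now gives

$$\partial_t\mathbf s_t=t^{-3}\sum_{i=0}^j\gamma_i\,\mathbf s_{t+it^3}+\mathcal O(t^{j-3}),$$

with constants $\gamma_i$. Taking $j\ge q$ shows that $\partial_t\mathbf s_t$ is within $\mathcal O(t^{q-3})$ of $\mathcal V$. Also, if $v_t\in\mathcal V$ approximates $\mathbf s_t$, then $|\mathbf s_t|^2-|v_t|^2=\mathcal O(t^{q-1})$.

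Every linear functional on a finite-dimensional space of distributions is given by a test field. We can therefore choose finitely many test fields $\varphi_i$ that annihilate $\mathcal Q$ and satisfy

$$\mathcal V'=\{v\in\mathcal V:(\Delta v,\varphi_i)=0\text{ for all }i\}.$$

The heat equation gives $\Delta\mathbf s_t=2\partial_t\mathbf s_t-\nabla|\mathbf s_t|^2$. Pairing with $\varphi_i$ yields $(\Delta v_t,\varphi_i)=\mathcal O(t^{q-3})$. Since $\mathcal V$ is finite-dimensional, $v_t$ is within $\mathcal O(t^{q-3})$ of $\mathcal V'$. This proves the claim.

The chain $\mathcal V\supset\mathcal V'\supset\cdots$ has at most $N$ strict inclusions. So we may assume that $\mathcal V'=\mathcal V$ and that $\mathcal V$ has accuracy $1$. A basis then solves a system with constant coefficients,

$$\Delta v_k=\sum_lb_{kl}v_l+\sum_{l,j}b_{klj}\nabla\langle v_l,v_j\rangle .$$

The right side lies in $W^{-1,p}_{\rm loc}$, so $v_k\in W^{1,p}_{\rm loc}$ for every finite $p>1$. Iterating with $p>D$ gives smoothness. Smooth solutions of analytic elliptic systems are analytic (Morrey, 1958). Hence every element of $\mathcal V$ is analytic on $U$.

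**② The support.** We have $t\log p_t\to-S$ locally uniformly, because $\inf_{y\in K}\mu(B(y,\varepsilon))>0$ for each $\varepsilon>0$. Thus $t\mathbf s_t\to-\nabla S$ as distributions, and so $\nabla S\in\mathcal V$.

It follows that $S$ is analytic near $K$. A closed set whose squared distance function is analytic near one of its points is an analytic submanifold near that point (Poly and Raby, 1984). By compactness, $K$ is a finite disjoint union of closed analytic manifolds.

**③ The density.** Fix a component $\mathcal M$ of dimension $d$, and a tube $T_0\subset U$ around it of radius at most $\tau/2$. Put

$$w_t=\log p_t+\frac St+\frac{D-d}2\log(2\pi t),\qquad \rho_t(y)=(2\pi t)^{-d/2}\int e^{-|y-z|^2/2t}\,d\mu(z).$$

Then $\rho_t=e^{w_t}$ on $\mathcal M$, and $\rho_t\,dV\to\mu|_{\mathcal M}$ weakly. For $z\in K$ we have $|\langle n,z-y\rangle|\le|n||z-y|^2/(2\tau)$ (Federer, 1959, Theorem 4.18). Therefore, on $T_0$,

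$$(2/3)^{d/2}\rho_{2t/3}(y)\le e^{w_t(y+n)}\le2^{d/2}\rho_{2t}(y). \tag{A.1}$$

The field $\nabla w_t=\mathbf s_t+\nabla S/t$ is within $\mathcal O(t)$ of $\mathcal V$. Let $\Lambda_t=\sup_{T_0}|\nabla w_t|$, and let $b_t$ be the value of $w_t$ at a fixed point of $T_0$.

Suppose that $\Lambda_t\to\infty$ along a sequence. By finite dimensionality, a subsequence of $(w_t-b_t)/\Lambda_t$ converges in $C^1(T_0)$ to a non-constant function. Since $\Pi$ is an open map onto $\mathcal M$, (A.1) gives numbers $\alpha<\beta$ and nonempty open sets $B_1,B_2\subset\mathcal M$ with

$$\rho_{2t/3}\le Ce^{b_t+\alpha\Lambda_t}\ \text{ on }B_1,\qquad \rho_{2t}\ge C^{-1}e^{b_t+\beta\Lambda_t}\ \text{ on }B_2 .$$

The integrals $\int\rho_{2t}\,dV$ are bounded, so $\rho_{2t/3}\to0$ uniformly on $B_1$. Then $\mu(B_1)=0$, contradicting $B_1\subset K$.

Hence $\Lambda_t$ is bounded as $t\downarrow0$. Along a subsequence, $w_t-b_t\to\phi$ uniformly, with $\nabla\phi\in\mathcal V|_{T_0}$. Weak convergence of $\rho_t\,dV$ forces $b_t$ to converge to a finite $b$. Thus $\mu|_{\mathcal M}=e^{b+\phi}\,dV$ with $\phi$ analytic. $\square$

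### A.2 Proof of Lemma 3.2

Near an isolated point, $F$ is constant. So fix a component with $d\ge1$ and take the coefficients $u_k$ of Lemma B.1. By (B.1), it suffices to show that $u_1\equiv0$. Suppose not.

**① A pole of $u_1$.** Let $\mathcal N^*\subset\mathcal N$ be the set where $\det A_n\ne0$ and the eigenvalue multiplicities are locally constant. At a point farthest from $x$ we have $A_{x-y}\ge I$, so the analytic function $\det A_n$ is not identically zero. Thus $\mathcal N^*$ is open and dense. It is also invariant under scaling of $n$.

Choose $(y,n)\in\mathcal N^*$ such that the rational function $r\mapsto u_1(y,rn)$ is nonzero. It vanishes at infinity, so it has a pole. The pole is at $r=1/\kappa$ for some eigenvalue $\kappa$ of $A_n$.

Work near this point of $\mathcal N$. The function $z=1-\kappa$ is an analytic coordinate there, since $\mathcal Ez=z-1\ne0$. The function $J$ is a power of $z$ times a nonvanishing analytic function. Let $o_k\ge0$ be the pole order of $u_k$ along $\{z=0\}$. Then $o_1>0$.

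**② The effect of a gradient.** By (2.1), the gradient of an analytic function has at most a simple pole. Put $c=2$ if $\nabla z$ has a pole, and $c=1$ otherwise. Consider the identity

$$\nabla(az^{-o})=z^{-o}\nabla a-o\,a\,z^{-o-1}\nabla z .$$

It shows that $\nabla$ raises pole orders by at most $c$, and raises a positive pole order by exactly $c$. When $c=1$, the second assertion follows from the fibre component, because $\nabla_nz\ne0$ and $\nabla_na$ is analytic. Also, $\nabla\log F$ has order at most $c$.

**③ The pole orders keep increasing.** Suppose that $o_k>\max(0,o_1,\dots,o_{k-1})$. We claim that $o_l>o_k$ for some $l\le2k+1$.

If not, consider (B.2) with index $2k+1$. The term $|\nabla u_k|^2$ is a sum of real squares, so its order is exactly $2o_k+2c$. Every other product $\langle\nabla u_i,\nabla u_j\rangle$ has $\min(i,j)<k$, and hence smaller order. All remaining terms have order at most $o_k+2c$. This is a contradiction.

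By induction, there are indices $1=k_1<k_2<\cdots$ with $k_s\le2^s-1$ and $0<o_{k_1}<o_{k_2}<\cdots$.

**④ Counting fields.** On a small tube,

$$\mathbf s_t\sim-\frac{\nabla S}t+\nabla\log F+\sum_{k\ge1}t^k\nabla u_k .$$

Pass to the quotient by $\mathcal V=\operatorname{span}(v_1,\dots,v_N)$. Separability shows that the coefficient of $t^k$ lies in $\mathcal V$ for every $k<2^{N-1}$. So the $N+1$ fields

$$\nabla S,\quad\nabla\log F,\quad\nabla u_{k_1},\ \dots,\ \nabla u_{k_{N-1}}$$

are linearly dependent. Taking inner products with $n$ gives a linear relation among $|n|^2$, $\mathcal E\log F$ and the $\mathcal Eu_{k_s}$.

These functions are rational on each fibre, so the relation extends to $\{J\ne0\}$. They are nonzero and have the distinct pole orders $0$, $1$ and $o_{k_s}+1$. This is impossible. $\square$

### A.3 Proof of Lemma 3.3

**① The closed formula.** The case $d=0$ is trivial, so let $d\ge1$. By Lemma B.1(iii), every $u_k$ vanishes on $\{J\ne0\}$.

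Take a non-focal $x$ whose critical values are distinct. Such points are dense, because the difference of the critical values at $y$ and $y'$ has $x$-gradient $y'-y\ne0$. For $\operatorname{Im}\lambda\ge0$, $\lambda\ne0$, put

$$R(\lambda)=\int_{\mathcal M}e^{i\lambda\ell_x}\,d\mu-\Big(\frac{2\pi i}{\lambda}\Big)^{d/2}\sum_y(-i)^{\iota(y)}F(y,x-y)\,e^{i\lambda\ell_x(y)},$$

with the principal branch of the power. By Lemmas B.1(ii) and B.2, $R(\lambda)=\mathcal O(e^{-c\lambda})$ as $\lambda\to+\infty$.

Since $\ell_x\ge0$, the function $h(\lambda)=(\lambda/(\lambda+i))^dR(\lambda)$ is bounded and holomorphic in the upper half-plane, and continuous on its closure. Any nonzero function with these properties satisfies

$$\int_{\mathbb R}\frac{\log|h(\lambda)|}{1+\lambda^2}\,d\lambda>-\infty .$$

Exponential decay violates this, so $R\equiv0$.

Now set $\lambda=i/t$. The integral is real, the amplitudes $F$ are positive, and the functions $t\mapsto e^{-\ell_x(y)/t}$ are linearly independent. Hence every $\iota(y)$ is even and (3.2) holds. Near a non-focal point, the critical points vary continuously and their indices are constant. So (c) holds at every non-focal $x$.

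**② The error bound.** Assume (c). The maximum of $\ell_x$ has index $d$, so $d$ is even. Inverting the Laplace transform in (3.2) gives

$$\mu(B(x,r)\cap\mathcal M)=\omega_d\sum_y(-1)^{\iota(y)/2}F(y,x-y)\,\big(r^2-|x-y|^2\big)_+^{d/2}.$$

Only $\Pi(x)$ can be a critical point at distance less than $\tau$. This gives (3.4) for non-focal $x$, and then for all $x$ by approximation.

With $w_t$ as in Appendix A.1,

$$e^{w_t(x)}=(2\pi t)^{-d/2}\,t^{-1}\int_{S(x)}^\infty e^{-(u-S(x))/t}\,\mu(\ell_x\le u)\,du .$$

Insert (3.4) for $u<\tau^2/2$. We obtain $e^{w_t}=F+\mathcal O(e^{-c/t})$ uniformly on $\{\delta\le\tau/2\}$.

By Lemma B.1, the second derivatives of $w_t$ are bounded there. Interpolation gives $\nabla w_t=\nabla\log F+\mathcal O(e^{-c/2t})$ on a smaller tube, which is (b). $\square$

### A.4 Proof of Lemma 3.4

**① Critical spheres.** Assume that $\mu$ is analytic and satisfies (c) and (e). Every Morse function $\ell_x$ on $\mathcal M$ has only even indices and is therefore perfect. In other words, $\mathcal M$ is taut. By Ozawa (1986), on a closed taut manifold every component of the critical set of every $\ell_x$ is a smooth compact manifold whose tangent space is the kernel of the Hessian.

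Take $(y,n)\in\mathcal N^*$ and an eigenvalue $\kappa_i$ of multiplicity $m$. Rescale $n$ so that $\kappa_i=1$, and put $x=y+n$. The index of $I-rA_n$ jumps by $m$ at $r=1$, so $m$ is even. Let $\Sigma$ be the critical manifold of $\ell_x$ through $y$. It has dimension $m$.

The normal field $n=x-y$ is parallel along $\Sigma$. Let $v,v'$ be tangent fields of $\Sigma$ near $y$, let $e\in T\mathcal M$, and let $\nu$ be normal. Differentiate $A_nv'=v'$. The Codazzi equation and constancy of the multiplicity give

$$\langle(I-A_n)\nabla^{\mathcal M}_vv',e\rangle=\langle\nabla_h\kappa_i,e\rangle\langle v,v'\rangle,\qquad\langle A_\nu v,v'\rangle=\langle\nabla_n\kappa_i,\nu\rangle\langle v,v'\rangle .$$

So $\Sigma$ is totally umbilic in $\mathbb R^D$ near $y$. It has dimension at least two and lies in a sphere centered at $x$. Hence it agrees near $y$ with a round $m$-sphere.

By the implicit function theorem, $\Sigma$ is analytic. Being compact and connected, it is the whole round sphere. Write $\Sigma=\{y_0+a\theta:\theta\in V,\ |\theta|=1\}$, where $V$ is a linear subspace of dimension $m+1$.

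**② Blow-up at $x$.** On $\Sigma$ put $f(y')=\rho(y')\,|{\det}'(I-A_{x-y'})|^{-1/2}$, where $\det'$ is the product of the nonzero eigenvalues. By Ozawa's theorem, $f$ is smooth and positive.

Let $\zeta\in\mathbb R^D$ have nonzero component $\zeta_V$ in $V$. The function $-\langle\zeta,\cdot\rangle$ on $\Sigma$ has its minimum at $y_\zeta=y_0+a\zeta_V/|\zeta_V|$, with Hessian $(|\zeta_V|/a)I$.

Choose Morse–Bott coordinates $(\xi,\eta)$ there, so that $\Sigma=\{\eta=0\}$ and $\ell_x=\text{const}+Q(\eta)$ with $Q$ a nondegenerate quadratic form. For $\varepsilon\neq0$, the critical point equations for $\ell_{x+\varepsilon\zeta}$ are

$$\partial_\xi\langle\zeta,y'\rangle=0,\qquad\nabla Q(\eta)=\varepsilon\,\partial_\eta\langle\zeta,y'\rangle .$$

The implicit function theorem gives a solution $y_{\varepsilon,\zeta}\to y_\zeta$. At this solution, the first $m$ rows of the Hessian carry a factor $\varepsilon$. Hence, locally uniformly in $\zeta$,

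$$\varepsilon^{m/2}F\big(y_{\varepsilon,\zeta},\,x+\varepsilon\zeta-y_{\varepsilon,\zeta}\big)\longrightarrow a^{m/2}\,|\zeta_V|^{-m/2}f(y_\zeta)\qquad(\varepsilon\downarrow0).$$

By Lemma B.1(iii), the left side is harmonic in $\zeta$, so the limit is harmonic too. In polar coordinates this reads

$$\Delta_{S^m}f=\tfrac14m(m-2)f .$$

Integrating over the sphere gives $m=2$, and then $f$ is constant.

All multiplicities on $\mathcal N^*$ are therefore two. Near $y$ on $\Sigma$ we have $f=\rho/\prod_{j\ne i}|\kappa_i-\kappa_j|$, and its constancy is (3.3). That condition is invariant under scaling of $n$, so (d) holds.

**③ The converse.** Assume (d). We use a divergence identity of the type introduced by Walczak (1990), together with the cyclic cancellation behind Cartan's formula for isoparametric hypersurfaces.

Work on the dense open subset of $T$ given by (d). The matrix $C=D\Pi$ is the Hessian of $|x|^2/2-S$. It has eigenvalue $\lambda_0=0$ on the normal space and $\lambda_j=(1-\kappa_j)^{-1}$ on $E_j$. Let $P_0,\dots,P_{d/2}$ be the spectral projections.

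At a given point, fix an orthonormal eigenbasis $(e_a)$. Write $\lambda_a$ for the eigenvalue of $e_a$, and $a\sim b$ if $e_a$ and $e_b$ share an eigenspace. Let $1_j(a)$ be the indicator of $P_je_a=e_a$. The tensor $C_{abc}=\partial_aC_{bc}$ is symmetric. Differentiating the spectral decomposition gives

$$C_{abc}=1_{b=c}\,\partial_a\lambda_b\quad(b\sim c),\qquad(\partial_aP_j)_{bc}=\frac{1_j(b)-1_j(c)}{\lambda_b-\lambda_c}\,C_{abc}\quad(b\not\sim c),$$

and $(\partial_aP_j)_{bc}=0$ for $b\sim c$. Each $\lambda_j$ is constant along $E_j$: if $b\sim a$ and $b\ne a$, then $\partial_a\lambda_a=C_{abb}=C_{bab}=0$.

Define

$$h_j=\sum_{b:\,1_j(b)=0}\frac{\partial_b\lambda_j}{\lambda_j-\lambda_b}\,e_b,\qquad X=\sum_jh_j,$$

and note that $h_0=0$. We have $F=\rho\prod_{j\ge1}\lambda_j$ and $\kappa_i-\kappa_j=(\lambda_i-\lambda_j)/(\lambda_i\lambda_j)$. So (3.3) says that $X$ and $\nabla\log F$ agree on each $E_i$. They also agree on the normal space, since $\rho$ is constant on fibres. Thus $X=\nabla\log F$.

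The formulas above give $\operatorname{div}P_j=2h_j-2P_jX$. Using $P_j^2=P_j$, and summing over repeated indices $b,c$, we obtain

$$\sum_j\big(P_j^{cb}\partial_cP_j^{ab}-P_j^{ab}\partial_cP_j^{cb}\big)=\sum_j\big((I-2P_j)\operatorname{div}P_j\big)^a=4X^a .$$

Take the divergence. The second derivatives cancel, leaving

$$4\operatorname{div}X=\sum_{a,b,c:\ a\not\sim b,\ c\not\sim b}\frac{(1+1_{a\sim c})\,C_{abc}^2}{(\lambda_a-\lambda_b)(\lambda_c-\lambda_b)}-4\sum_j|h_j|^2-4|X|^2 .$$

The terms with $a\sim c$ sum to $4\sum_j|h_j|^2$, because each $E_j$ has dimension two. The other terms cancel, because the cyclic sum of $1/((\lambda_a-\lambda_b)(\lambda_c-\lambda_b))$ over three distinct numbers is zero.

Hence $\Delta F/F=\operatorname{div}X+|X|^2=0$ on a dense subset of $T$, and so on all of $T$. $\square$

### A.5 Proof of Proposition 4.1

If $\mu$ is Archimedean, take the two fields in (3.1), extended by zero outside a neighborhood of $K$. We have $|\mathbf s_t(x)|\le(|x|+C)/t$, so Gaussian tail bounds make the loss exponentially small.

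Conversely, suppose that the loss is $\mathcal O(t^\infty)$, and fix a component. By Lemma B.1, $t\mathbf s_t$ is smooth on $[0,\infty)\times T$, and its Taylor coefficients $\mathbf z_k$ in $t$ are rational on each fibre.

Fix vectors $e_0,\dots,e_N\in\mathbb R^D$ and $\theta\in[1,2]^{N+1}$, and put $t_i=\varepsilon^2\theta_i$. For points $(y_l,n_l)$ in the unit disc bundle $B\subset\mathcal N$, define

$$\Phi_\varepsilon=\det\big[\langle t_i\mathbf s_{t_i}(y_l+\varepsilon n_l),e_l\rangle\big]_{i,l=0}^N .$$

Within distance $\varepsilon$ of $\mathcal M$ we have $p_{t_i}\ge c\,\varepsilon^{d-D}$. So the approximation error at $y+\varepsilon n$ is $\mathcal O(\varepsilon^\infty)$ in $L^2(B)$. The approximating matrix has rank at most $N$. The entries of the true matrix are bounded, and distinct columns depend on distinct variables. Expanding by columns gives $\|\Phi_\varepsilon\|_{L^2(B^{N+1})}=\mathcal O(\varepsilon^\infty)$.

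Every Taylor coefficient of $\Phi_\varepsilon$ in $\varepsilon$ therefore vanishes. These coefficients are polynomials in $\theta$ and the $n_l$. Comparing monomials shows that, for all $k_0,\dots,k_N$, the function

$$\det\big[\langle\mathbf z_{k_i}(y_l+n_l),e_l\rangle\big]_{i,l=0}^N$$

vanishes to infinite order at $n_0=\dots=n_N=0$. It is rational in the $n_l$, so it vanishes identically.

The $e_l$ were arbitrary, so the $\mathbf z_k$ span a space of dimension at most $N$ on $T$. There are finitely many components, so the $\mathbf z_k$ span a finite-dimensional space near $K$. Truncating the Taylor series gives (a). $\square$

## B Useful lemmas

**Lemma B.1 (Laplace expansion).** *Let $\mu$ be regular. The function $w_t=\log p_t+S/t+\frac{D-d}2\log(2\pi t)$ extends smoothly to $[0,\infty)\times T$, with Taylor series $\log F+\sum_{k\ge1}t^ku_k$. Moreover:*

*(i) Each $u_k$ equals $J^{-3k}$ times a polynomial in $n$ with smooth coefficients. The coefficients are analytic if $\mu$ is. If $\det A_n\ne0$, then $u_k(y,rn)=\mathcal O(|r|^{-k})$ as $|r|\to\infty$.*

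*(ii) If $J(y,n)\ne0$ and $I-A_n$ has index $\iota$, then $y$ contributes the formal series*

$$(2\pi i/\lambda)^{d/2}(-i)^\iota e^{i\lambda|n|^2/2}\,F\,\exp\sum_{k\ge1}(i/\lambda)^ku_k$$

*to the stationary phase expansion of $\int_{\mathcal M}e^{i\lambda\ell_{y+n}}\,d\mu$.*

*(iii) On $\{J\ne0\}$ we have*

$$(1+\mathcal E)u_1=\frac{\Delta F}{2F}, \tag{B.1}$$

$$(k+\mathcal E)u_k=\tfrac12\Delta u_{k-1}+\langle\nabla\log F,\nabla u_{k-1}\rangle+\tfrac12\sum_{\substack{i+j=k-1\\ i,j\ge1}}\langle\nabla u_i,\nabla u_j\rangle\qquad(k\ge2). \tag{B.2}$$

*If $F$ is harmonic near $\mathcal M$, then $\Delta F$ and all the $u_k$ vanish on $\{J\ne0\}$.*

*Proof.* By the Morse lemma with parameters, $e^{w_t(x)}$ locally equals $\mathbb E\,\beta(x,\sqrt tZ)$ plus an exponentially flat term. Here $Z$ is standard Gaussian, and $\beta$ is smooth, compactly supported in its second variable, and satisfies $\beta(x,0)=F(x)$. This gives the smooth extension.

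In the graph chart over $T_y\mathcal M$, write $\mu=b(\xi)\,d\xi$ and

$$\ell_{y+n}=\tfrac12|n|^2+\tfrac12\langle(I-A_n)\xi,\xi\rangle+h(\xi).$$

The remainder $h$ vanishes to third order and is affine in $n$. Put $G=(I-A_n)^{-1}$. The coefficient of $t^k$ in $e^{w_t}/F$ is

$$\frac1{b(0)}\sum_{l=0}^{2k}\frac{(-1)^l}{2^{k+l}(k+l)!\,l!}\,\langle G\partial,\partial\rangle^{k+l}(h^lb)(0).$$

The same expression is the coefficient of $(i/\lambda)^k$ at any nondegenerate critical point (Hörmander, 1983, Theorem 7.7.5). Along $rn$ with $\det A_n\ne0$, we have $G=\mathcal O(|r|^{-1})$ and $h=\mathcal O(|r|)$. Taking formal logarithms gives (i) and (ii).

On $T$ we have $|\nabla S|^2=2S$ and $\langle\nabla S,\nabla\rangle=\mathcal E$. So the heat equation becomes

$$t\,\partial_tw+\mathcal Ew=\tfrac12(D-d-\Delta S)+\tfrac t2\big(\Delta w+|\nabla w|^2\big).$$

Comparing powers of $t$ gives (B.1) and (B.2) on $T$. Both sides are rational on each fibre, so the identities extend to $\{J\neq0\}$.

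Finally, if $u$ is smooth near the zero section and $(k+\mathcal E)u=0$, then $r^ku(y,rn)$ is constant in $r$, so $u=0$. The last assertion follows by induction on $k$ and rationality. $\square$

The next lemma is a case of analytic stationary phase (Sjöstrand, 1982). We include a proof.

**Lemma B.2.** *Let $\ell$ be an analytic Morse function with distinct critical values on a closed analytic manifold $\mathcal M$, and let $\mu$ have an analytic density. Suppose that at each critical point all stationary phase coefficients after the first vanish. Then $\int e^{i\lambda\ell}\,d\mu$ differs from the sum of its leading terms by $\mathcal O(e^{-c\lambda})$ as $\lambda\to+\infty$.*

*Proof.* Extend $\ell$ and $\mu$ holomorphically to a complexification of $\mathcal M$, regarding $\mu$ as a top-degree form with values in the orientation bundle. Near each critical point $y$, choose analytic coordinates with $\ell=\ell(y)+\frac12\sum\epsilon_k\xi_k^2$, where $\epsilon_k=\pm1$.

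Choose a smooth field $v$ on $\mathcal M$ that equals $\sum\epsilon_k\xi_k\partial_k$ near these points and satisfies $d\ell(v)>0$ away from them. Extend $iv$ to a smooth field on the complexification whose flow near each critical point is $\xi_k\mapsto e^{i\epsilon_k\theta}\xi_k$.

Move $\mathcal M$ by this flow for a small time $\theta>0$. By Stokes' theorem the integral is unchanged. On the new cycle, $\operatorname{Im}\ell>0$ away from the critical points. Up to an exponentially small error, the integral is therefore a sum of terms

$$e^{i\lambda\ell(y)}\int_{|\xi|<r}e^{-\lambda Q(\xi)}\sum_{k\ge0}\beta_k(\xi)\,d\xi .$$

Here $Q$ is a quadratic form with $\operatorname{Re}Q=\gamma|\xi|^2$ for some $\gamma>0$. The polynomial $\beta_k$ is homogeneous of degree $k$, and $|\beta_k(\xi)|\le C(|\xi|/2r)^k$ if $r$ is small.

The critical values are distinct, so asymptotic expansions of this form are unique. The hypothesis thus gives $\int_{\mathbb R^d}e^{-\lambda Q}\beta_k\,d\xi=0$ for $k\ge1$. For any integer $L\ge1$, the error at $y$ is at most

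$$\int_{|\xi|<r}\sum_{k\ge L}|\beta_k|\,d\xi+\int_{|\xi|>r}e^{-\gamma\lambda|\xi|^2}\sum_{k<L}|\beta_k|\,d\xi\ \le\ C'2^{-L}+C'\int_{|\xi|>r}e^{-(\gamma\lambda-L/r^2)|\xi|^2}\,d\xi .$$

Taking $L=\lfloor\gamma r^2\lambda/2\rfloor$ makes both terms exponentially small. $\square$
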